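# Thousands of Alpha Tests When Funds Choose to Leave

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests for positive alpha in a large panel of funds with $K$ latent factors, when entry and exit depend in an unknown way on past returns and on the true alphas. What can be learned depends on how long a fund keeps reporting after it decides to leave. With $K+1$ periods of notice, all alphas can be estimated as if the factors and their premia were known, and the false discovery rate can be controlled at the Benjamini–Hochberg threshold for sparse discoveries. One period suffices if exits do not come in waves. Both numbers are sharp. With one period less, a market without skill can be nearly indistinguishable from one in which half of all funds have any prescribed $t$-ratio, however many funds are observed.

## A Asymptotic Theory

This section states the model and the results; the proofs are in Section B. Returns follow the latent factor model of Giglio, Liao, and Xiu (2021), henceforth GLX:

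$$r_{it}=\alpha_i+\beta_i'(\lambda+v_t)+u_{it},\qquad i\le N,\ t\le T.$$

We see $r_{it}$ only if $\omega_{it}=1$, and we test $\mathbb H_0^i:\alpha_i\le0$ for all $i$. The number of factors $K\ge1$ is fixed and known, and $\mathrm{Cov}(v_t)=I$. Let $T_i=\sum_t\omega_{it}$. An oracle who observes $\lambda+v_t$ estimates $\alpha_i$, to first order, by

$$\alpha_i^o=\alpha_i+\frac1{T_i}\sum_t\omega_{it}g_tu_{it},\qquad g_t=1-\lambda'v_t. \tag{A.1}$$

GLX match this oracle when data are missing at a common rate, independently of skill and returns. They leave unequal rates as an open question. In practice funds leave because of their performance (Carhart et al., 2002; Linnainmaa, 2013). A latent benchmark is estimated from the surviving funds, so the exit of some funds distorts the tests of the others. We determine when the oracle can still be matched, whatever the exit rule:

| Periods of notice | Exits spread over time | Exit waves allowed |
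|---|---|---|
| $0$ | impossible | impossible |
| $1,\dots,K$ | possible | impossible |
| $K+1$ or more | possible | possible |

We use the following notation. Put $\mu_i=\alpha_i+\beta_i'\lambda$, $\theta_i=(\mu_i,\beta_i')'$, $x_t=(1,v_t')'$ and $a=(1,-\lambda')'$, with coordinates numbered $0,\dots,K$. Then $r_{it}=\theta_i'x_t+u_{it}$, $\alpha_i=a'\theta_i$ and $g_t=a'x_t$. The Frobenius norm, spectral norm and smallest singular value are $\|\cdot\|$, $\|\cdot\|_2$ and $\psi_{\min}$. Positive constants $c,C$ may change from line to line, and "w.p.a.1" means with probability approaching one. We write $\widetilde O(\rho)$ for a term that is $O_P(\rho\log^pN)$ for an absolute constant $p$, uniformly in its fund and date indices. A set $\mathcal S$ of funds is *spanning* if $N^{-1}\sum_{i\in\mathcal S}\beta_i\beta_i'\succeq cI$.

### A.1 Technical Assumptions

Let $(\mathcal F_t)$ be a filtration that contains everything managers and investors know.

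**Assumption A.1** (returns).

*(i) The $\theta_i$ are $\mathcal F_0$-measurable, $\lambda$ is nonrandom, $\|\theta_i\|+\|\lambda\|\le C$, and $(v_t,u_t)$ is $\mathcal F_t$-measurable.*

*(ii) $v_t$ is independent of $\mathcal F_{t-1}$, and $\mathbb E e^{y'v_t}\le e^{C\|y\|^2}$ for all $y$. Also $\mathbb P(|y'x_t|\le\epsilon)\le C\epsilon$ for all unit vectors $y$ and all $\epsilon>0$.*

*(iii) $\mathbb E(e^{y'u_t}\mid\mathcal F_{t-1},v_t)\le e^{C\|y\|^2}$ for all $y\in\mathbb R^N$, and $\mathbb E(u_{it}^2\mid\mathcal F_{t-1},v_t)\ge c$.*

*(iv) $N\to\infty$, and a known sequence $\kappa\le(\log N)^{-A}$ satisfies $\min(T,N/T)\ge\kappa^{-6}$. Here $A$ is a sufficiently large absolute constant.*

*(v) The cross-sectional covariances satisfy $S_\beta:=\mathrm{Cov}_N(\beta_i)\succeq cI$ and $\mathrm{Cov}_N(\beta_i,\alpha_i)=O_P(\kappa/\sqrt T)$.*

Condition (iii) allows conditional heteroskedasticity and weak cross-sectional dependence. Condition (iv) is the growth condition of GLX up to powers of $\log N$. Condition (v) separates alphas from risk premia, and it holds if the alphas are i.i.d. and independent of the betas. Our tail conditions are stronger than the moment bounds in GLX, and we treat all factors as latent.

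**Assumption A.2** (missing data). *Each $\omega_{it}$ is $\mathcal F_{t-1}$-measurable. There are a fixed number of groups $\mathcal S_1,\dots,\mathcal S_J$, computed from $(\omega_{it})$, such that w.p.a.1:*

*(i) Every fund is in a group, and any two funds in the same group share at least $cT$ reporting dates.*

*(ii) All sets $\mathcal S_j$, $\mathcal S_j\cap\mathcal S_{j+1}$ and $\{i:\omega_{it}=1\}$ are spanning.*

No model of reporting is imposed. A fund may enter, pause or leave in response to its true alpha and the past of all funds, and it may do so deterministically. Two funds need not overlap. The assumption does exclude hiding a return after it has been realized.

Inference for low-rank panels has been extended since GLX to heterogeneous, block and staggered patterns (Bai and Ng, 2021; Xiong and Pelger, 2023; Choi et al., 2024; Choi and Yuan, 2024; Yan and Wainwright, 2024). Chen et al. (2026) let the pattern share latent structure with the signal. In these papers the pattern does not respond to the idiosyncratic errors.

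Fewer results allow such feedback. Dwivedi et al. (2022) need a lower bound on the sampling probabilities, which permanent exit violates, and they obtain intervals of width about $T^{-1/4}$. Arkhangelsky and Hirshberg (2023) study an average treatment effect with a single adoption date. Czarnowske and Stammann (2026) allow predetermined selection in models with additive effects. Linnainmaa (2013) corrects alphas by estimating a structural model of exit. None of these results delivers (A.1).

We now define notice. For $L\ge1$ and $t\le T_1:=T-L+1$, let $\pi_{it}=\omega_{it}\cdots\omega_{i,t+L-1}$, and let $b_i^0$ be the last $t$ with $\pi_{it}=1$. The panel has **$L$ periods of notice** if $\pi_{it}$ and $1\{b_i^0=t\}$ are $\mathcal F_{t-1}$-measurable. For a fund that reports over one spell, this says that its last $L$ returns are realized after the decision to leave. The decision itself need not be observed.

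**Assumption A.3** (notice). *One of two cases holds.*

*(I) There are $L=K+1$ periods of notice. Put $T_*=T_1$ and $b_i=b_i^0$.*

*(II) There is $L=1$ period of notice, each fund reports over one spell, and w.p.a.1 at most $\kappa^3N$ spells end at any one date before $T$. Put $\ell=\lceil\kappa^{-2}\rceil$, $T_*=T-\ell+1$ and $b_i=\min\{b_i^0,\ T-(i \bmod \ell)\}$.*

*Let $n_{it}=\sum_{s<t}\omega_{is}$ and $n_i=n_{ib_i}$. Let $\mathcal P_t=\{i:\pi_{it}=1,\ b_i>t\}$ for $t<T_*$, and $\mathcal P_t=\{i:\pi_{it}=1\}$ for $t\ge T_*$. In either case, w.p.a.1 every $b_i$ exists, $\min_in_i\ge cT$, and*

$$B_t^\circ:=\frac1N\sum_{i\in\mathcal P_t}\frac{n_{it}}t\beta_i\beta_i'\succeq cI\qquad\text{for }\sqrt T\le t\le T_1. \tag{A.2}$$

The overlap conditions in Assumptions A.2 and A.3 hold in two leading examples.

1. *One spell per fund.* Suppose each spell lasts at least $3c_0T$ periods, and the funds alive throughout any interval of that length are spanning. Cut time into blocks of length about $c_0T$, and let $\mathcal S_j$ contain the funds alive throughout block $j$.
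2. *Heterogeneous exogenous missingness.* Suppose the $\omega_{it}$ are drawn independently at date 0, with arbitrary probabilities bounded away from zero. Then $J=1$ works and case (I) holds. We therefore cover the setting that GLX left open, although with a different estimator.

#### A.1.1 Estimation and Testing

The first algorithm uses pairwise covariances, as in Xiong and Pelger (2023).

**Algorithm A.1** (Preliminary factors).

S1. Let $\bar r_i$ be the mean reported return of fund $i$. Within each group, form the matrix with entries
$$\frac{\sum_t\omega_{it}\omega_{kt}r_{it}r_{kt}}{\sum_t\omega_{it}\omega_{kt}}-\bar r_i\bar r_k .$$
Let $G_jG_j'$ be its best positive semidefinite approximation of rank at most $K$.

S2. For $j=2,\dots,J$, multiply $G_j$ by the orthogonal matrix that best fits it to $G_{j-1}$ on their common rows. Let $\beta_i^\circ$ be the row of fund $i$ in its first group.

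S3. At each date, regress the reported $r_{it}-\bar r_i$ on $\beta_i^\circ$. Call the coefficient $\tilde v_t$, and put $\tilde x_t=(1,\tilde v_t')'$.

The next algorithm removes the effect of selection. Let $W(X)=(X'X+\kappa^2I)^{-1}X'$ in case (I), and $W(X)=X'$ in case (II). Dates $t$ range over $[\sqrt T,T_1]$.

**Algorithm A.2** (Backward linking).

S1. Compute
$$\tilde\theta_i=(\tilde\mu_i,\tilde\beta_i')'=\frac1{n_i}\sum_{s<b_i}\omega_{is}r_{is}\tilde x_s,\qquad z_{it}=\frac1t\sum_{s<t}\omega_{is}r_{is}\tilde v_s,$$
$$B_t=\frac1N\sum_{i\in\mathcal P_t}z_{it}\tilde\beta_i',\qquad w_{it}=B_t^{-1}z_{it}1\{i\in\mathcal P_t\}.$$

S2. For $s=t,\dots,t+L-1$, put $\tilde v_{t,s}=N^{-1}\sum_iw_{it}(r_{is}-\tilde\mu_i)$. Let $\tilde X_t$ be the $L\times(K+1)$ matrix with rows $(1,\tilde v_{t,s}')$.

S3. Go backward from $t=T_1$. Set $\widehat E_t=0$ if $t\ge T_*$, and $\widehat E_t=N^{-1}\sum_iw_{it}\widehat\Delta_i'$ otherwise. Then, for each fund with $b_i=t$, set
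$$\widehat\Delta_i=\widehat E_t'\tilde\beta_i+W(\tilde X_t)(R_i-\tilde X_t\tilde\theta_i),\qquad R_i=(r_{it},\dots,r_{i,t+L-1})'.$$

S4. Put $\widehat v_t=\tilde v_{t,t}-\widehat E_t\tilde x_t$, and $\widehat v_t=\tilde v_t$ at dates outside $[\sqrt T,T_1]$. With $\bar\theta=N^{-1}\sum_i(\tilde\theta_i+\widehat\Delta_i)$, output $\widehat x_t=(1,\widehat v_t')'$ and
$$\widehat\Sigma=\frac1N\sum_i\big(\tilde\theta_i\tilde\theta_i'+\tilde\theta_i\widehat\Delta_i'+\widehat\Delta_i\tilde\theta_i'\big)-\bar\theta\bar\theta'.$$

Here $\widehat\Delta_i$ uses the returns in the notice window to measure the luck in a fund's track record. This measurement is very noisy, but it is free of selection, and the noise averages out across funds. Step S3 uses funds that leave later to correct the benchmark for funds that leave earlier.

Two ingredients are known. Past outcomes instrument forward quasi-differences in the spirit of Holtz-Eakin et al. (1988) and Arellano and Bover (1995). The use of outcomes dated after a selection decision appears in Ashenfelter and Card (1985) and in the held-out samples of Nie et al. (2018).

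**Algorithm A.3** (Estimating and testing alphas).

S1. The *linked* version takes $(\widehat x_t,\widehat\Sigma)$ from Algorithm A.2 and sets $h=0$. The *unlinked* version takes $\widehat x_t=\tilde x_t$ and any margin $h\to\infty$.

S2. Regress each fund's reported returns on $\widehat x_t$, obtaining $\widehat\theta_i$ and residuals $\widehat u_{it}$. In the unlinked version, put $\widehat\Sigma=\mathrm{Cov}_N(\widehat\theta_i)$.

S3. Let $\widehat a$ minimize $y'\widehat\Sigma y$ subject to $y_0=1$. This is the cross-sectional regression for the premia. Put $\widehat\alpha_i=\widehat a'\widehat\theta_i$.

S4. With $\widehat Z_i=T_i\widehat\alpha_i/\sqrt T-h$ and $\widehat V_i=T^{-1}\sum_t\omega_{it}(\widehat a'\widehat x_t)^2\widehat u_{it}^2$, compute
$$\widehat{\mathcal E}_i=\int_0^\infty\exp\big(y\widehat Z_i-y^2\widehat V_i/2\big)\frac{dy}{(1+y)^2}.$$
Given a level $\tau\in(0,1)$, find the largest $k$ such that at least $k$ funds have $\widehat{\mathcal E}_i\ge N/(\tau k)$, and select those funds.

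Step S4 applies the e-BH rule of Wang and Ramdas (2022) to a mixture statistic of the type in Robbins (1970). We avoid normal $p$-values because even the oracle's $t$-statistic need not be asymptotically normal at a stopping time.

### A.2 Main Theoretical Results

#### A.2.1 Expansion of Estimated Alphas

**Theorem A.1.** *Suppose Assumptions A.1 and A.2 hold.*

*(a) The unlinked estimator satisfies $\max_i|\widehat\alpha_i-\alpha_i^o|=O_P(T^{-1/2})$.*

*(b) If Assumption A.3 also holds, the linked estimator satisfies*
$$\max_{i\le N}|\widehat\alpha_i-\alpha_i^o|=\widetilde O\Big(\frac\kappa{\sqrt T}\Big)=o_P\Big(\frac1{\sqrt{T\log N}}\Big).$$

Part (b) is the expansion in Theorem A.2 of GLX, with the same remainder, but under endogenous reporting. A fixed number of returns per fund is enough to undo selection on histories of length proportional to $T$.

#### A.2.2 FDR Control

Let $t_i^o=T_i\alpha_i^o/(\sum_t\omega_{it}g_t^2u_{it}^2)^{1/2}$ be the oracle's $t$-statistic.

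**Theorem A.2.** *Consider the unlinked procedure under Assumptions A.1–A.2, or the linked procedure under Assumptions A.1–A.3.*

*(a) $\mathrm{FDR}\le\tau+o(1)$.*

*(b) Let $k\ge1$ satisfy $N/k\to\infty$. Take any fixed $\delta>0$ for the linked procedure, and $\delta=Ch$ for the unlinked one. Then w.p.a.1, if at least $k$ funds have*
$$t_i^o\ge\sqrt{2\log(N/k)}+\delta,$$
*all of these funds are selected.*

The $k$th Benjamini–Hochberg cutoff is $\Phi^{-1}(1-\tau k/N)=\sqrt{2\log(N/k)}+o(1)$. With notice, therefore, latent factors and endogenous exit together raise the cutoff by only $o(1)$. Without notice, a margin that diverges arbitrarily slowly is enough. Unlike the FDR result in GLX, part (a) does not require a growing number of large alphas.

#### A.2.3 Impossibility with Shorter Notice

**Theorem A.3.** *Fix $\chi>0$ and $\epsilon\in(0,1)$. Let $N$ be a multiple of $4K$, and let Assumption A.1(iv) hold. Consider two designs, each with one spell per fund.*

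*Design I: there are $K$ periods of notice, and all exits before $T$ occur at one date.*

*Design II: there is no notice, and w.p.a.1 at most $CN/T$ funds exit at any one date before $T$.*

*In each design there are laws $\mathbb P_0$ and $\mathbb P_1$, with $\lambda=0$ and independent standard normal shocks, that satisfy Assumptions A.1–A.2 with constants depending on $(K,\chi,\epsilon)$ and have the following properties.*

*(a) Under $\mathbb P_0$ no alpha is positive. Under $\mathbb P_1$ a known half of the funds have $\alpha_i=\chi/\sqrt T$. The two laws of the observed panel are eventually within $\epsilon$ in total variation.*

*(b) Any procedure with $\mathrm{FDR}\le\tau+o(1)$ under $\mathbb P_0$ selects no fund under $\mathbb P_1$ with probability at least $1-\tau-\epsilon-o(1)$. No estimator satisfies $\max_i|\widehat\alpha_i-\alpha_i^o|=o_P(T^{-1/2})$ under both laws.*

*(c) If each exiting fund reports just once more, Assumption A.3 holds. For $\chi\ge\chi_0(\tau,\epsilon)$, the linked procedure then selects at least a fraction $1-\epsilon$ of the skilled funds, w.p.a.1 under $\mathbb P_1$.*

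*(d) The fraction of funds that exit can be made arbitrarily small, w.p.a.1, by taking $\chi$ small.*

Both notice lengths in Assumption A.3 are thus minimal, and the rate in Theorem A.1(a) cannot be improved. For large $\chi$, only a small constant fraction of the initial funds survives in our construction. Part (d) shows that the oracle expansion also fails under light attrition.

Roughly, unlucky funds leave under $\mathbb P_0$ and lucky funds leave under $\mathbb P_1$. The survivors then drift back toward their true means, and this drift looks like a change in the latent factor. Observational equivalence of dropout models is a familiar theme (Molenberghs et al., 2008). Here it survives long histories and predictable reporting, and one additional report destroys it.

## B Technical Proofs

Replacing every $\tilde v_t$ by $O\tilde v_t$, for an orthogonal matrix $O$, rotates the intermediate quantities in Algorithms A.2–A.3. It leaves $\widehat\alpha_i$ and $\widehat V_i$ unchanged. By Lemma B.2 we may therefore assume

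$$\tilde x_t-x_t=\widetilde O(T^{-1/2}),\qquad \frac1T\sum_t\|\tilde x_t-x_t\|^2=O_P(1/T). \tag{B.3}$$

We never treat $\tilde x_t$ as adapted. Off the events in the assumptions, we set $b_i=\infty$ if it does not exist, and replace undefined inverses by zero. Assumption A.1(iv) gives $T^{-1/2}\le\kappa^3$ and $N^{-1/2}\le\kappa^3T^{-1/2}$.

### B.1 Proof of Theorem A.1

*Proof.* **Step 1. Reduction.** Let $\Sigma=\mathrm{Cov}_N(\theta_i)$. Suppose $H=I+\widetilde O(T^{-1/2})$ has top row $(1,0,\dots,0)$. Suppose also that, for some $\rho\to0$ with $\rho\ge\kappa/\sqrt T$,

$$\frac1T\sum_t\|\widehat x_t-Hx_t\|^2=O_P(\rho^2),\qquad \widehat\Sigma-H'^{-1}\Sigma H^{-1}=O_P(\rho). \tag{B.4}$$

We claim that $\max_i|\widehat\alpha_i-\alpha_i^o|=O_P(\rho)$.

Let $\theta_i^o$ be the least squares coefficient of fund $i$ on the true $x_t$. By Lemma B.1, $T_i^{-1}\sum_t\omega_{it}x_tx_t'=I+\widetilde O(T^{-1/2})$, and

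$$\theta_i^o-\theta_i=\frac1{T_i}\sum_t\omega_{it}x_tu_{it}+\widetilde O(1/T).$$

Hence $a'\theta_i^o=\alpha_i^o+\widetilde O(1/T)$.

The vector $H'\widehat\theta_i$ is the coefficient on $H^{-1}\widehat x_t$, and $\max_iT^{-1}\sum_tr_{it}^2=O_P(1)$. Cauchy–Schwarz and the first part of (B.4) therefore give $\max_i\|H'\widehat\theta_i-\theta_i^o\|=O_P(\rho)$.

By Assumption A.1(v), the minimizer $\bar a$ of $y'\Sigma y$ subject to $y_0=1$ equals $a+O_P(\kappa/\sqrt T)$. Since $H$ preserves coordinate 0, the minimizer for $H'^{-1}\Sigma H^{-1}$ is $H\bar a$. Since $S_\beta\succeq cI$, the second part of (B.4) gives $\widehat a=Ha+O_P(\rho)$. The claim follows.

For part (a), take $H=I$ and $\rho=T^{-1/2}$. The first part of (B.4) follows from (B.3). It yields $\widehat\theta_i-\theta_i^o=O_P(T^{-1/2})$ uniformly. Second moments give $N^{-1}\sum_i\|\theta_i^o-\theta_i\|^2=O_P(1/T)$, so the second part of (B.4) holds too.

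The remaining steps prove part (b).

**Step 2. The portfolios.** Put $\Delta_i=\theta_i-\tilde\theta_i$. The indicators $1\{t<b_i\}$ and $1\{i\in\mathcal P_t\}$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E(r_{it}x_t\mid\mathcal F_{t-1})=\theta_i$. Lemma B.1 and (B.3) give $\Delta_i=\widetilde O(T^{-1/2})$ and, for $t\ge\sqrt T$, $z_{it}=(n_{it}/t)\beta_i+\widetilde O(T^{-1/4})$. By (A.2),

$$w_{it}=w_{it}^\circ+\widetilde O(T^{-1/4}),\qquad w_{it}^\circ=(B_t^\circ)^{-1}\frac{n_{it}}t\beta_i1\{i\in\mathcal P_t\}. \tag{B.5}$$

The vectors $w_{it}^\circ$ are $\mathcal F_{t-1}$-measurable. W.p.a.1, all $w_{it}^\circ$, $w_{it}$ and $\tilde\theta_i$ are bounded by a constant.

By construction, $N^{-1}\sum_iw_{it}\tilde\beta_i'=I$. This gives the exact identity

$$\tilde v_{t,s}=v_s+E_tx_s+\eta_{t,s},\qquad E_t=\frac1N\sum_iw_{it}\Delta_i',\qquad \eta_{t,s}=\frac1N\sum_iw_{it}u_{is}. \tag{B.6}$$

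The selection bias is $E_t=\widetilde O(T^{-1/2})$. For the noise, write

$$\eta_{t,s}=B_t^{-1}\frac1t\sum_{k<t}\tilde v_k\Big[\frac1N\sum_i1\{i\in\mathcal P_t\}\omega_{ik}r_{ik}u_{is}\Big].$$

Since $s\ge t$, the weights on $u_{is}$ in each bracket are $\mathcal F_{s-1}$-measurable. Thus $\eta_{t,s}=\widetilde O(N^{-1/2})$. If $X_t$ has rows $x_t',\dots,x_{t+L-1}'$, it follows that $\tilde X_t-X_t=\widetilde O(T^{-1/2})$.

**Step 3. The backward recursion.** Let $b=b_i$. Stack $u_{ib},\dots,u_{i,b+L-1}$ in $U_i$, and let $\Xi_b$ have rows $\eta_{b,s}'$. By (B.6),

$$R_i-\tilde X_b\tilde\theta_i=X_b(\Delta_i-E_b'\tilde\beta_i)+U_i-\Xi_b\tilde\beta_i.$$

Put $E_*=E_{T_1}$, $D_t=\widehat E_t-E_t+E_*$ and $\varepsilon_i=\widehat\Delta_i-\Delta_i+E_*'\tilde\beta_i$. Substitution in step S3 of Algorithm A.2 gives

$$\varepsilon_i=D_{b_i}'\tilde\beta_i+\xi_i,\qquad D_t=\frac1N\sum_iw_{it}\varepsilon_i'\quad(t<T_*), \tag{B.7}$$

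where

$$\xi_i=W(\tilde X_b)U_i-W(\tilde X_b)\Xi_b\tilde\beta_i+\big(W(\tilde X_b)X_b-I\big)(\Delta_i-E_b'\tilde\beta_i). \tag{B.8}$$

The possibly large matrix $W(\tilde X_b)$ does not multiply $D_b$. This is what makes the recursion stable.

We first show that $D_t=\widetilde O(\kappa/\sqrt T)$ for $t\ge T_*$. In case (I), $D_{T_1}=0$. In case (II), $D_t=E_T-E_t$. Between $t$ and $T$, at most a fraction $\ell\kappa^3\le2\kappa$ of the funds exit. None enters, because $T_i\ge cT$. Each ratio $n_{it}/t$ changes by $O(\ell/T)$. Hence $N^{-1}\sum_i\|w_{it}^\circ-w_{iT}^\circ\|\le C\kappa$, and (B.5) gives the bound.

For $t<T_*$,

$$\frac1N\sum_iw_{it}\xi_i'=B_t^{-1}\frac1t\sum_{s<t}\tilde v_s\Big[\frac1N\sum_i1\{i\in\mathcal P_t\}\omega_{is}r_{is}\xi_i'\Big].$$

Membership in $\mathcal P_t$ forces $b_i>t$, so the weights in each bracket are admissible in the sense of Lemma B.3. The left side is therefore $\widetilde O(\kappa/\sqrt T)$.

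Let $f_b$ be the fraction of funds with $b_i=b$. By (B.7),

$$\|D_t\|\le\widetilde O(\kappa/\sqrt T)+C\sum_{b>t}f_b\|D_b\|.$$

Backward induction multiplies the first term by at most $\prod_b(1+Cf_b)\le e^C$. Thus $D_t=\widetilde O(\kappa/\sqrt T)$ for all $t$.

**Step 4. Verification of (B.4).** Let $H$ be the identity matrix with $E_*$ added to its last $K$ rows. For $\sqrt T\le t\le T_1$, (B.6) gives

$$\widehat v_t-v_t-E_*x_t=-D_tx_t+\eta_{t,t}-\widehat E_t(\tilde x_t-x_t)=\widetilde O(\kappa/\sqrt T).$$

The other dates contribute $\widetilde O(T^{-3/2})$ to the mean square in (B.4), which is of smaller order.

Next, write

$$\tilde\theta_i=\frac1T\sum_sm_{is}\tilde x_s,\qquad m_{is}=\frac T{n_i}1\{s<b_i\}\omega_{is}r_{is}. \tag{B.9}$$

For each $s$, the weights $(m_{is})_i$ are admissible. By Lemma B.3 and (B.7), both $N^{-1}\sum_i\varepsilon_i$ and $N^{-1}\sum_i\tilde\theta_i\varepsilon_i'$ are $\widetilde O(\kappa/\sqrt T)$. Moreover,

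$$H'^{-1}\theta_i-\tilde\theta_i=\Delta_i-E_*'\tilde\beta_i+\widetilde O(1/T)=\widehat\Delta_i-\varepsilon_i+\widetilde O(1/T),$$

and the left side is $\widetilde O(T^{-1/2})$. Expanding the first two cross-sectional moments of $H'^{-1}\theta_i$ around $\tilde\theta_i$ gives $\widehat\Sigma-H'^{-1}\Sigma H^{-1}=\widetilde O(\kappa/\sqrt T)$. Step 1 now yields part (b). $\square$

### B.2 Proof of Theorem A.2

*Proof.* Put $\zeta_{it}=\omega_{it}g_tu_{it}/\sqrt T$, $Z_i=\sum_t\zeta_{it}$ and $V_i=\sum_t\zeta_{it}^2$. By Lemma B.1, $\zeta_{it}=\widetilde O(T^{-1/2})$, $Z_i=\widetilde O(1)$, and w.p.a.1 all $V_i$ lie in $[c,C]$. The previous proof shows that $\widehat x_t-x_t$, $\widehat\theta_i-\theta_i$ and $\widehat a-a$ are $\widetilde O(T^{-1/2})$. Hence $\widehat V_i-V_i=\widetilde O(T^{-1/2})$.

(a) By Theorem A.1, every fund with $\alpha_i\le0$ has $\widehat Z_i\le Z_i+\widetilde O(\kappa)$. In the unlinked version this holds because $h$ dominates an $O_P(1)$ error.

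Choose a power $Y$ of $\log N$ such that, w.p.a.1, $y\widehat Z_i-y^2\widehat V_i/2\le0$ for all these funds and all $y\ge Y$. Define

$$\mathcal E_i=\int_0^Y\prod_{t\le T}\big(1+y\zeta_{it}+y^4\zeta_{it}^4\big)\frac{dy}{(1+y)^2}.$$

Each factor in the product is positive and has conditional mean at most $1+CY^4/T^2$. Thus $\max_i\mathbb E\,\mathcal E_i\le1+o(1)$.

For $|z|\le1/2$ we have $\log(1+z+z^4)\ge z-z^2/2-|z|^3$. Also $Y^3\sum_t|\zeta_{it}|^3=\widetilde O(T^{-1/2})$. Fix $\delta_0>0$. Since $A$ is large, w.p.a.1 all true nulls satisfy

$$\widehat{\mathcal E}_i\le(1+\delta_0)\mathcal E_i+1/Y.$$

If $k$ funds are selected, each has $\widehat{\mathcal E}_i\ge N/(\tau k)$. Therefore $\mathrm{FDP}\le(\tau/N)\sum_{i:\alpha_i\le0}\widehat{\mathcal E}_i$. Take expectations on the event above, and use $\mathrm{FDP}\le1$ off it. This gives $\mathrm{FDR}\le\tau(1+\delta_0)+o(1)$, where $\delta_0$ is arbitrary.

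(b) Put $\widehat t_i=\widehat Z_i/\widehat V_i^{1/2}$. If $\widehat t_i\ge1$, restricting the integral to $y\widehat V_i^{1/2}\in[\widehat t_i,\widehat t_i+1]$ gives

$$\widehat{\mathcal E}_i\ge c\,\frac{\exp(\widehat t_i^{\,2}/2)}{(1+\widehat t_i)^2}. \tag{B.10}$$

The constant depends only on the bounds for $\widehat V_i$, and the right side is increasing in $\widehat t_i\ge1$.

Let $z=\sqrt{2\log(N/k)}$. By Theorem A.1, w.p.a.1 every fund with $t_i^o\ge z+\delta$ has $\widehat t_i\ge z+\min(\delta/2,1)$. Since $z\to\infty$, (B.10) eventually exceeds $N/(\tau k)$ for these funds. If there are at least $k$ of them, all are selected. $\square$

### B.3 Proof of Theorem A.3

*Proof.* **Step 1. The population.** Let $e_0,\dots,e_K$ be the coordinate vectors, and let $T_0=\lfloor T/2\rfloor$. Constants $R>0$ and $\nu\ge2$ are chosen below, in that order. For $\|\gamma\|\le R$, define

$$M_\gamma=I+\frac{\gamma e_1'}{\nu\sqrt T}.$$

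Half of the funds are *old* and enter at date 1. Their $\theta_i$ are independent and uniform on closed cubes of half-side $(1+8R)/\sqrt T$. The centers take the $2K$ values

$$-\frac{1+8R}{\sqrt T}e_0+\nu e_1\pm e_k,\qquad k=1,\dots,K,$$

equally often. In particular, old funds have $\alpha_i\le0$.

The other half are *new*. They report from $T_0+K+2$ to $T$ and have

$$\theta_i=M_\gamma\nu e_1=\nu e_1+\gamma/\sqrt T.$$

The vector $\gamma$ is drawn at date 0, independently of the old funds. Under $\mathbb P_j$ it has $\gamma_0=j\chi$.

We have $S_\beta\to I/(2K)$ and $\mathrm{Cov}_N(\beta_i,\alpha_i)=O_P((NT)^{-1/2}+T^{-1})$, so Assumption A.1 holds. All spells below last at least $T/5$ periods. By the first example in Section A.1, the overlap conditions hold once a positive fraction of each of the $2K$ old types survives to $T$. Exit decisions use independent randomization, so funds are independent given $\gamma$ and the factors.

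**Step 2. Design I.** Let $\Gamma=\{0,\chi\}\times[-\chi M,\chi M]^K$ for a constant $M$, and let $R=\chi(1+M\sqrt K)$. Under both laws, $\gamma_+=(\gamma_1,\dots,\gamma_K)'$ is uniform on $[-\chi M,\chi M]^K$.

Given the factors, let $p(\theta,y)$ be the joint density of an old fund's $\theta_i$ and its first $T_0$ returns. Define

$$q(\vartheta,y)=\inf_{\tilde\gamma\in\Gamma}p(M_{\tilde\gamma}\vartheta,y)\det M_{\tilde\gamma}.$$

After date $T_0$, the fund decides to stay until $T$ with probability

$$\frac{q(M_\gamma^{-1}\theta_i,y)}{p(\theta_i,y)\det M_\gamma}\le1. \tag{B.11}$$

Otherwise it reports $K$ more times and leaves. This rule gives $K$ periods of notice.

*Survival.* Each point $M_{\tilde\gamma}M_\gamma^{-1}\theta_i$ lies within $4R/\sqrt T$ of $\theta_i$. Work on the event $\|\sum_{t\le T_0}x_tx_t'\|_2\le T$, which holds w.p.a.1. If $\theta_i$ is at least $4R/\sqrt T$ from the boundary of its cube, the Gaussian likelihood ratio shows that (B.11) is at least

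$$(1-o(1))\exp\Big(-4R\Big\|T^{-1/2}\sum_{t\le T_0}x_tu_{it}\Big\|-8R^2\Big).$$

By Jensen's inequality, the survival probability given $\gamma$ and the factors is at least

$$(1-o(1))\Big(\frac{1+4R}{1+8R}\Big)^{K+1}\exp\big(-4R\sqrt{K+1}-8R^2\big).$$

The limit is positive, and it tends to one as $\chi\to0$ with $M$ fixed. The law of large numbers gives the overlap conditions and part (d).

*Indistinguishability.* By a change of variables, $(\vartheta_i,y)$ with $\vartheta_i=M_\gamma^{-1}\theta_i$ has subdensity $q$ on the event of staying. This does not depend on $\gamma$.

Let $X=(\mathbf 1,V)$ be the $K\times(K+1)$ matrix with rows $x_{T_0+1}',\dots,x_{T_0+K}'$. Returns in the notice window are $X\theta_i$ plus independent noise, and

$$X\theta_i=X\vartheta_i+(X\gamma)\frac{e_1'\vartheta_i}{\nu\sqrt T}.$$

Hence the sub-law of $(y,\vartheta_i,X\theta_i)$ on staying depends on $\gamma$ only through $X\gamma$. The sub-law of $(y,X\theta_i)$ on leaving is its full law under $p$ minus the staying part. It too depends on $\gamma$ only through $X\gamma$.

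After date $T_0+K$, put $x_t^*=M_\gamma'x_t$. Stayers earn $\vartheta_i'x_t^*+u_{it}$, and new funds earn $\nu e_1'x_t^*+u_{it}$. The observed panel therefore has the same conditional law under $\mathbb P_0$ and $\mathbb P_1$ given

$$\big((x_t)_{t\le T_0+K},\ X\gamma,\ (x_t^*)_{t>T_0+K}\big).$$

It remains to compare the two laws of this triple. Given $\gamma$, the Kullback–Leibler divergence between the laws of $x_t^*$ and $x_t$ is at most $C_KR^2/(\nu^2T)$. By Pinsker's inequality, replacing all $x_t^*$ by $x_t$ costs at most $C_KR/\nu$ in total variation.

The square matrix $V$ is almost surely invertible, and $V^{-1}X\gamma=\gamma_++j\chi V^{-1}\mathbf 1$ is a shifted uniform vector. The total distance is therefore at most

$$\mathbb E\min\Big\{1,\frac{\sqrt K\,\|V^{-1}\mathbf 1\|}{2M}\Big\}+\frac{2C_KR}\nu.$$

Choose $M=M(K,\epsilon)$ to make the first term at most $\epsilon/2$, and then choose $\nu$ to do the same for the second. This proves (a) for Design I.

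**Step 3. Design II.** Let $R=\chi$, $\gamma=j\chi e_0$, $n=\lfloor T/4\rfloor$ and $d=\chi e_0/n$. Old funds may leave immediately after each of the $n$ decision dates $T_0-n+1,\dots,T_0$. Note that $\det M_d=1$ and $M_d^k=M_{kd}$.

Let $k_t$ count the decision dates before $t$. Under $\mathbb P_j$, put

$$x_t^*=M_{jk_td}'x_t,\qquad \vartheta_{it}=M_{jk_td}^{-1}\theta_i,$$

so that $r_{it}=\vartheta_{it}'x_t^*+u_{it}$.

Given the path $x^*$, define a function $q(\vartheta,y)$ recursively. Start with the uniform density of $\theta_i$. At each date, multiply by the normal density $\phi(y_t-\vartheta'x_t^*)$. After each decision date, replace $q$ by

$$q^+(\vartheta,y)=\min\{q(\vartheta,y),\ q(M_d\vartheta,y)\}.$$

Under $\mathbb P_j$, a fund stays at that decision with probability $q^+(M_{jd}^{-1}\vartheta_{it},y)/q(\vartheta_{it},y)\le1$. This probability is $\mathcal F_t$-measurable.

By induction, $q$ is the subdensity of the transformed parameter and the return history on survival, under both laws. The histories of funds that leave have subdensity $\int(q-q^+)\,d\vartheta$. New funds earn $\nu e_1'x_t^*+u_{it}$. Hence the panel has the same conditional law given $x^*$ under $\mathbb P_0$ and $\mathbb P_1$.

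The two laws of $x^*$ differ by a mean shift of at most $\chi/(\nu\sqrt T)$ per date. Their total variation distance is at most $\chi/(2\nu)$. Taking $\nu$ large proves (a).

To bound exits, it suffices to work under $\mathbb P_0$ with an arbitrary fixed factor path. Put $\delta_i=\chi e_1'\theta_i/(n\nu\sqrt T)$, which lies in $[0,2\chi/(n\sqrt T)]$. Unrolling the recursion shows that, given $\theta_i$ and the errors, the probability of surviving the first $k$ decisions is

$$1\{\alpha_i+k\delta_i\le0\}\,\min_{\mathcal A}\exp\sum_t\big(d_tu_{it}-d_t^2/2\big),\qquad d_t=\delta_i\,|\{s\in\mathcal A:s\ge t\}|.$$

The minimum is over all subsets $\mathcal A$ of the first $k$ decision dates.

Let $Z_i^*=T^{-1/2}\max_t|\sum_{s\le t}u_{is}|$, so that $\mathbb EZ_i^*\le2$ by Doob's inequality. Every exponent above is at least $-2\chi Z_i^*-2\chi^2$. Thus the probability of surviving to $T$ is at least

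$$\Big(1-\frac\chi{1+8\chi}\Big)e^{-4\chi-2\chi^2}.$$

This gives the overlap conditions and part (d).

Adding one date to $\mathcal A$ changes the exponent by at most $(2\chi/n)(Z_i^*+2\chi)$. The indicator switches off at a given decision with probability $O(1/n)$. So a fund exits at any given decision date with probability $O(1/T)$. Since $N/T\gg\log N$, Bernstein's inequality and a union bound give at most $CN/T$ exits at every such date, w.p.a.1.

**Step 4. Parts (b) and (c).** Under $\mathbb P_0$, the FDR equals the probability of selecting any fund. Part (a) therefore gives the first claim in (b).

The average of $\sqrt T\alpha_i^o$ over the new funds tends to $j\chi$ in probability under $\mathbb P_j$. An estimator with remainder $o_P(T^{-1/2})$ would thus distinguish the two laws consistently, contradicting (a).

With one more report from each exiting fund, Design I satisfies case (I) of Assumption A.3 and Design II satisfies case (II). Under $\mathbb P_1$, Theorem A.1(b) gives, uniformly over the new funds,

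$$\widehat V_i=\tfrac12+o_P(1),\qquad \widehat t_i=\chi/\sqrt2+\mathcal N_i+o_P(1),$$

where the $\mathcal N_i$ are independent standard normals. By (B.10), $\widehat{\mathcal E}_i\ge4/\tau$ once $\widehat t_i$ exceeds a constant that depends only on $\tau$. For $\chi\ge\chi_0(\tau,\epsilon)$, this holds w.p.a.1 for at least a fraction $\max(1-\epsilon,1/2)$ of the new funds. There are at least $N/4$ such funds, so all of them are selected. $\square$

### B.4 Technical Lemmas

**Lemma B.1.** *Consider at most $N^C$ adapted sequences $(\zeta_t)_{t\le T}$. Suppose that for all $k\ge2$ the conditional $L^k$ norm of $\zeta_t$ is at most $Ck^2\sigma_t$, where $\sigma_t$ is predictable. Then w.p.a.1, $|\zeta_t|\le\sigma_t\log^3N$ for all terms. If the terms are martingale differences and $(\sum_t\sigma_t^2)^{1/2}=\widetilde O(\rho)$ for a nonrandom $\rho$, then $\sum_t\zeta_t=\widetilde O(\rho)$, uniformly over the sequences.*

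*Proof.* Apply Markov's inequality with $k=c(\log N)^{3/2}$ and $c$ small. The conditional probability that $|\zeta_t|>\sigma_t\log^3N$ is at most $e^{-k}$, which is smaller than any power of $1/N$. This proves the first claim.

Truncation at that level changes each conditional mean by at most $C\sigma_te^{-k/2}$, which is negligible. Stop each sequence before $\sum_t\sigma_t^2$ exceeds $\rho^2$ times a suitable power of $\log N$. The Azuma–Hoeffding inequality with predictable bounds, applied to the centered truncated terms, and a union bound give the second claim. $\square$

The moment condition holds for products of up to four sub-Gaussian variables, which covers every use of the lemma.

**Lemma B.2.** *Under Assumptions A.1–A.2, there is a random orthogonal matrix $O$ such that (B.3) holds with $O\tilde v_t$ in place of $\tilde v_t$.*

*Proof.* Let $\Omega_t=\mathbb E(u_tu_t'\mid\mathcal F_{t-1})$. Then $\|\Omega_t\|_2\le C$, so $\|\Omega_t\|^2\le CN$. Also

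$$\mathbb E(r_{it}r_{kt}\mid\mathcal F_{t-1})=\mu_i\mu_k+\beta_i'\beta_k+\Omega_{t,ik}.$$

The mask is predictable. Hence the conditionally centered sums of $\omega_{it}\omega_{kt}r_{it}r_{kt}$ and of $\omega_{it}r_{it}$ have second moments at most $CT$. All denominators in step S1 of Algorithm A.1 are at least $cT$.

Let $\beta_{(j)}$ stack the betas in $\mathcal S_j$. Summing over pairs shows that the matrix for group $j$ differs from $\beta_{(j)}\beta_{(j)}'$ by $O_P(N^2/T+N)=O_P(N^2/T)$ in squared norm. The same bound holds for $G_jG_j'$, because it is a best approximation.

Lemma 5.4 of Tu et al. (2016) states that, for matrices $G,F$ of equal size with $F$ of full column rank,

$$\min_{O'O=I}\|G-FO\|^2\le\frac{\|GG'-FF'\|^2}{2(\sqrt2-1)\,\psi_{\min}(F)^2}.$$

So $\|G_j-\beta_{(j)}O_j\|^2=O_P(N/T)$ for some orthogonal $O_j$.

After alignment, $G_j$ and $G_{j-1}$ differ by $O_P(N/T)$ in squared norm on their common rows, since some rotation achieves this. Those rows are spanning, so $O_j-O_{j-1}=O_P(T^{-1/2})$. After one common rotation, we thus have $N^{-1}\sum_i\|\beta_i^\circ-\beta_i\|^2=O_P(1/T)$.

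The Gram matrices in step S3, divided by $N$, are then uniformly positive definite w.p.a.1. Moreover,

$$r_{it}-\bar r_i-\beta_i^{\circ\prime}v_t=(\mu_i-\bar r_i)+(\beta_i-\beta_i^\circ)'v_t+u_{it}.$$

Cauchy–Schwarz gives, with an $O_P(1)$ factor common to all dates,

$$\|\tilde v_t-v_t\|\le O_P(1)\Big\{\frac{\|x_t\|+\|u_t\|/\sqrt N}{\sqrt T}+\Big\|\frac1N\sum_i\omega_{it}\beta_iu_{it}\Big\|\Big\}.$$

The term in braces has second moment $O(1/T)$ and is $\widetilde O(T^{-1/2})$. $\square$

**Lemma B.3.** *Call scalars $(m_i)_{i\le N}$ admissible if $m_i=\widetilde O(1)$ and $m_i1\{b_i=b\}$ is $\mathcal F_{b-1}$-measurable for every $b$. Under Assumptions A.1–A.3, uniformly over any $N^C$ admissible sequences,*

$$\frac1N\sum_im_i\xi_i=\widetilde O(\kappa/\sqrt T).$$

*Proof.* We use the bounds from Step 2 of Section B.1. In both cases $\|W(X_b)\|_2$ and $\|W(\tilde X_b)\|_2$ are $\widetilde O(1/\kappa)$, and $W$ is Lipschitz with constant $3/\kappa^2$. In case (I), this follows from $\|W\|_2\le1/(2\kappa)$ and the differential

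$$dW=(X'X+\kappa^2I)^{-1}dX'(I-XW)-W\,dX\,W.$$

We bound the three terms of (B.8) in turn.

*First term.* Its weighted average is $\sum_bW(\tilde X_b)Y_b$, where $Y_b=N^{-1}\sum_{i:b_i=b}m_iU_i$. By admissibility and Lemma B.1, $\|Y_b\|\le\widetilde O(1)\sqrt{f_b/N}$. Since $\sum_b\sqrt{f_b}\le\sqrt T$, replacing $\tilde X_b$ by $X_b$ costs $\widetilde O(\kappa^{-2}N^{-1/2})$.

Now enlarge $\mathcal F_t$ by the entire factor path. Future factors are independent of $\mathcal F_t$, so $u_t$ remains a conditionally sub-Gaussian martingale difference. In this filtration, $\sum_bW(X_b)Y_b$ is a sum of $L$ martingale transforms of $(u_t)$, one for each position in the window. The squared coefficients of each sum to $\widetilde O(\kappa^{-2}N^{-1})$. By Lemma B.1, the sum is $\widetilde O(\kappa^{-1}N^{-1/2})$.

Both bounds are $\widetilde O(\kappa/\sqrt T)$.

*Second term.* This is $\widetilde O(\kappa^{-1}N^{-1/2})$ for every fund, because $\Xi_b=\widetilde O(N^{-1/2})$.

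*Third term, case (I).* Let $\varphi(X)=\kappa^2/(\psi_{\min}(X)^2+\kappa^2)$, which equals $\|W(X)X-I\|_2$. This function is Lipschitz with constant $1/\kappa$. Hence

$$\|W(\tilde X_b)X_b-I\|_2\le\varphi(X_b)+\widetilde O(\kappa^{-1}T^{-1/2}).$$

If $\psi_{\min}(X_b)\le y$, some row of $X_b$ lies within $y\sqrt{K+1}$ of the span of the other $K$ rows. The rows are independent, so Assumption A.1(ii) gives $\mathbb P(\psi_{\min}(X_b)\le y)\le Cy$. Therefore

$$\mathbb E\varphi(X_b)\le\int_0^1C\kappa y^{-1/2}\,dy\le C\kappa.$$

Notice makes $f_b$ measurable with respect to $\mathcal F_{b-1}$, and $X_b$ is independent of $\mathcal F_{b-1}$. Thus $\sum_bf_b\varphi(X_b)=O_P(\kappa)$. Since $\Delta_i-E_b'\tilde\beta_i=\widetilde O(T^{-1/2})$, the required bound follows.

*Third term, case (II).* Here $W(\tilde X_b)X_b-I=Q_b+\widetilde O(T^{-1/2})$, where $Q_b=x_bx_b'-I$ is a martingale difference. Also $\max_bf_b\le\kappa^3+1/\ell+1/N\le3\kappa^2$, so $\sum_bf_b^2\le3\kappa^2$. Grouping funds by $b_i$ and applying Lemma B.1 gives, for any admissible weights,

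$$\frac1N\sum_im_iQ_{b_i}=\widetilde O(\kappa). \tag{B.12}$$

With $m_{is}$ from (B.9), put $\Delta_i^\circ=\theta_i-T^{-1}\sum_sm_{is}x_s$. By (B.5),

$$\Delta_i-E_{b_i}'\tilde\beta_i=\Delta_i^\circ-\frac1T\sum_sm_{is}(\tilde x_s-x_s)-\frac1N\sum_j(\beta_i'w_{jb_i}^\circ)\Delta_j+\widetilde O(T^{-3/4}).$$

As sequences in $i$, the coordinates of $\sqrt T\Delta_i^\circ$, the weights $m_{is}$ and the weights $\beta_i'w_{jb_i}^\circ$ are all admissible. So are their products with $m_i$. The remaining factors $\tilde x_s-x_s$ and $\Delta_j$ do not depend on $i$ and are $\widetilde O(T^{-1/2})$.

Sum over $i$ first and apply (B.12). This gives $\widetilde O(\kappa/\sqrt T+T^{-3/4})=\widetilde O(\kappa/\sqrt T)$. $\square$
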